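# Lower Bounds on Linear Programs for the Kantorovich Metric in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics measure the similarity of states in a Markov decision process (MDP). Each iteration of the standard method for computing them solves many Kantorovich linear programs that share one cost function. For the costs behind the total variation heuristics, this program collapses from quadratic to linear size. We show that no preprocessing achieves the same for the true cost. We construct an MDP with $N$ states and one action whose bisimulation metric requires Kantorovich programs with $\Omega(N^{3/2}/\log^8 N)$ inequalities. The bound applies to every linear program that takes the two distributions as linear inputs and is accurate on all pairs to within a specified inverse polynomial error. The same proof raises the lower bound on the extension complexity of bipartite stable set polytopes from $\Omega(n\log n)$ to $\Omega(n^{3/2}/\log^8 n)$, which is tight up to logarithmic factors for the graphs we use. In contrast, near-linear size suffices when one distribution consists of a few samples. The worst-case exponent remains between $3/2$ and $2$.

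## 1 Introduction

Large Markov decision processes are often solved by merging states that behave alike. Bisimulation metrics (Ferns et al., 2004) make "alike" quantitative and bound the resulting loss in value. They are expensive to compute, because every iteration evaluates a Kantorovich distance for each action and each pair of states. On $N$ states, each evaluation is a linear program (LP) with $N^2$ nonnegative variables.

Ferns et al. (2006) examined three ways of reducing this expense. Cost reoptimization exploits the fact that the cost function changes little between iterations. Sampling replaces each LP by a small assignment problem. The total variation methods replace the cost by one so simple that the LP has linear size, but they gave poorer aggregations in the experiments.

There is a fourth possibility. All the LPs in one iteration have the *same* cost function, so one could compile that cost into a smaller program and reuse it for every pair of distributions. This works for grid distances (Ling & Okada, 2007) and for thresholded distances with few close pairs (Pele & Werman, 2009). For general metrics, spanners give smaller networks, but distort distances by a constant factor (Althöfer et al., 1993). Later LPs for bisimulation metrics (Chen et al., 2012; Calo et al., 2024) retain a full transportation problem for each pair of states.

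Ruling out such compression is harder than ruling out small networks, since an LP with few inequalities can store the whole cost matrix in its coefficients. The closest earlier work we know is that of Aprile et al. (2017) on stable set polytopes of bipartite graphs, which are dual to transportation problems with two cost values. They showed that $O(n^2/\log n)$ inequalities always suffice on $n$ vertices and that $\Omega(n\log n)$ are sometimes necessary. This left open whether near-linear size is always possible.

In this paper, we show that it is not. For random bipartite graphs of degree up to nearly $\sqrt n$, the obvious LP is optimal up to logarithmic factors. We transfer this bound to the bisimulation metric of an MDP with a single action. These results need no complexity assumption. They concern the size of exact or highly accurate LPs, and not the running time of arbitrary algorithms.

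Section 2 fixes the notation and the model. Section 3 presents the lower bounds, and Section 4 gives upper bounds that delimit them. Section 5 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Bisimulation Metrics

Consider an MDP with finite state space $S$, rewards $r_s^a$ and transition distributions $P_s^a$. For a cost $h:S\times S\to[0,\infty)$, the Kantorovich distance is

$$T_K(h)(P,Q)=\min_\lambda\sum_{u,v}\lambda_{uv}h(u,v),$$

where $\lambda\ge0$ ranges over the couplings of $P$ and $Q$. For $c\in(0,1)$, the bisimulation metric $d^c_{fix}$ is the unique solution of

$$d(s,s')=\max_a\big(|r_s^a-r_{s'}^a|+c\,T_K(d)(P_s^a,P_{s'}^a)\big)$$

(Ferns et al., 2006, Theorem 2.2).

### 2.2 Formulations

**Definition 2.1.** A *formulation of size $r$* consists of an affine function $\ell$ and a polyhedron $\mathcal K$ of triples $(P,Q,x)$, described by $r$ linear inequalities and any number of linear equations. Its value is

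$$\mathrm{val}(P,Q)=\inf\{\ell(P,Q,x):(P,Q,x)\in\mathcal K\}.$$

It *computes $T_K(h)$ within $\varepsilon$* if $|\mathrm{val}(P,Q)-T_K(h)(P,Q)|\le\varepsilon$ for all distributions $P,Q$ on $S$.

The number of auxiliary variables is unrestricted, and the coefficients may be arbitrary real numbers depending on $h$. The definition includes flow networks with auxiliary nodes, capacities and side constraints. By duality, it also includes maximization LPs in which $P$ and $Q$ enter the objective linearly.

### 2.3 Stable Sets and Covers

Throughout, $G$ is a bipartite graph with sides $U,V$ of size $n$ and edge set $E$ of size $m$. We write $\Gamma(x)$ for the neighbors of $x$, and $G(n,p)$ for the random bipartite graph with edge probability $p$. Logarithms are to base 2.

The graph defines a metric $h_G$ in which adjacent vertices are at distance 1 and other distinct vertices are at distance 2. Joining every vertex to a new hub by a link of length 1 gives an exact flow formulation of size $O(m+n)$, as in Pele and Werman (2009).

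A vertex set is *stable* if it contains no edge. The polytope $\mathrm{STAB}(G)$ is the convex hull of the indicator vectors of stable sets. If $G$ has no isolated vertex, it is described by $x\ge0$ and $x_u+x_v\le1$ for $uv\in E$. Its *extension complexity* $\mathrm{xc}(\mathrm{STAB}(G))$ is the least number of inequalities describing a polytope that projects onto it.

Yannakakis (1991) showed that extension complexity equals the least number of nonnegative rank-one matrices that sum to the slack matrix. Here the slack of an edge $e$ at a stable set $I$ is $1-|I\cap e|$.

**Definition 2.2.** An edge *avoids* $I$ if it has no endpoint in $I$. A set of edges avoids $I$ if each of its edges does. A *cover* of $G$ is a family of edge sets such that, whenever an edge $e$ avoids a stable set $I$, some member of the family contains $e$ and avoids $I$.

The edge supports of the rank-one terms form a cover, so $\mathrm{xc}(\mathrm{STAB}(G))$ is at least the size of a smallest cover. This is the rectangle covering bound (Yannakakis, 1991; Fiorini et al., 2013), which Aprile et al. (2017) applied to the same matrix.

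## 3 Lower Bounds

### 3.1 From Formulations to Covers

A small formulation yields a small cover, even if a little error is allowed.

**Lemma 3.1.** *Suppose that $U\cup V\subseteq S$ and that, for some function $a$ and some $\kappa>0$,*

$$h(u,v)=a(u)+\kappa\,\mathbf 1[uv\notin E]\qquad(u\in U,\ v\in V).$$

*Let $R=r+2n+1$. If a formulation of size $r$ computes $T_K(h)$ within $\varepsilon<\kappa/(4R^2)$, then $G$ has a cover with at most $R$ members.*

### 3.2 Sparse Random Graphs

The single edges form a cover of size $m$. Our main result says that on sparse random graphs one can hardly do better.

**Theorem 3.2.** *Let $\log^8n\le\Delta\le\sqrt n/\log n$. With probability $1-o(1)$, the graph $G=G(n,\Delta/n)$ has $m=\Theta(n\Delta)$ edges, and every cover of $G$ has $\Omega(m/\log^7n)$ members.*

To refute a proposed cover, we must find an edge $e$ and a stable set that misses $e$ but touches every member containing $e$. This resembles the search for an independent transversal in a locally sparse graph (Loh & Sudakov, 2007), and we choose the vertices one at a time at random.

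The obstacle is that two choices $w,w'$ can exclude every vertex of a member whose edges run between $\Gamma(w)$ and $\Gamma(w')$. We split each member into polylogarithmically many pieces so that this is the only obstacle. We then show that, for a suitable $e$, the dangerous pairs $\{w,w'\}$ form a graph of logarithmic degree, which the random choices can avoid.

**Corollary 3.3.** *In the setting of Theorem 3.2, with probability $1-o(1)$:*

1. *$\mathrm{xc}(\mathrm{STAB}(G))=\Omega(m/\log^7n)$, and*
2. *every formulation that computes $T_K(h_G)$ within $n^{-3}$ has size $\Omega(m/\log^7n)$.*

*In both cases size $O(m)$ is attainable. For $\Delta=\sqrt n/\log n$, the lower bounds are $\Omega(n^{3/2}/\log^8n)$.*

### 3.3 Fixed Point Metrics

One might hope that bisimulation metrics are easier to compress than arbitrary costs, at least when there are few actions. A single action already gives the full lower bound.

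**Theorem 3.4.** *For every $c\in(0,1)$ and all sufficiently large $N$, there is an MDP with $N$ states, one action and rewards in $[0,1]$ such that every formulation computing $T_K(d^c_{fix})$ within $cN^{-5}$ has size $\Omega(N^{3/2}/\log^8N)$.*

The formulation must serve all pairs $P,Q$, and not only the transition distributions already present in the MDP. This is what is needed to compare arbitrary new states: two added states with equal rewards and transition distributions $P,Q$ on $S$ are at distance $c\,T_K(d^c_{fix})(P,Q)$.

## 4 Upper Bounds

### 4.1 Sampled Distributions

The lower bound disappears when one distribution is built from a few samples.

**Theorem 4.1.** *For every cost $h$ on $N\ge2$ states and every $1\le i\le N$, there is a formulation of size $O(i^3N\log N)$ whose value never exceeds $T_K(h)(P,Q)$, and equals it whenever $P$ is supported on at most $i$ states.*

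The formulation is not told the support, so one program solves all the assignment problems of an iteration. We do not claim that it is faster than solving them directly. The proof uses perfect hashing (Fredman et al., 1984), which Kaibel et al. (2010) used earlier to build small formulations.

### 4.2 Dense Graphs

Increasing the density of the random graph does not lead to a quadratic lower bound.

**Proposition 4.2.** *For $G=G(n,1/2)$, with probability $1-o(1)$, we have $\mathrm{xc}(\mathrm{STAB}(G))=O(n\log^4n)$, and $T_K(h_G)$ has an exact formulation of size $O(n\log^4n)$.*

Thus a cost that takes $n^2$ bits to describe can have a near-linear formulation. Moreover, no choice of graph lets covers alone prove a quadratic bound.

**Proposition 4.3.** *Every bipartite graph with $n$ vertices on each side has a cover with $O(n^{5/3}\log n)$ members.*

## 5 Conclusions and future work

We have shown that the Kantorovich LP for a bisimulation metric cannot in general be compressed below $N^{3/2}$ inequalities, up to logarithmic factors, if it must remain highly accurate on all distributions. A near-linear formulation must therefore give up accuracy, as the total variation methods do, or restrict the distributions, as sampling does.

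Two questions remain open. The worst-case exponent lies between $3/2$ and $2$, and by Proposition 4.3 going beyond $5/3$ requires either more general costs or a different method. Our bounds also say nothing about a constant relative error, where much smaller formulations may exist.

## Appendix A: Proofs

### A.1 Formulations Give Covers

*Proof of Lemma 3.1.* Add to $\mathcal K$ the equations and $2n$ inequalities saying that $P$ and $Q$ are distributions on $U$ and $V$ respectively.

Let $I$ be stable. Under any coupling, both coordinates lie in $I$ with probability at least $P(I)+Q(I)-1$, and such a pair is not an edge. Hence the affine function

$$f_I=\frac1\kappa\Big(\ell-\sum_ua(u)P(u)+\varepsilon\Big)+1-P(I)-Q(I)$$

is nonnegative on $\mathcal K$. By Farkas' lemma, $f_I=\sum_{j=1}^Rq_j(I)\beta_j$ on $\mathcal K$, where $q_j(I)\ge0$ and the $\beta_j$ are the slacks of the inequalities together with the constant 1.

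For an edge $e=uv$, let $z_e\in\mathcal K$ be optimal for $(P,Q)=(\delta_u,\delta_v)$. Then

$$0\le f_I(z_e)-(1-|I\cap e|)\le2\varepsilon/\kappa<\frac1{2R^2}.\tag{1}$$

Drop the indices with $q_j\equiv0$, and rescale the other terms so that $\max_Iq_j(I)=1$. By (1), $\beta_j(z_e)\le2$. Put $F_j=\{e:\beta_j(z_e)\ge1/R\}$.

If $e$ avoids $I$, then $q_j(I)\beta_j(z_e)\ge1/R$ for some $j$. It follows that $e\in F_j$ and $q_j(I)\ge1/(2R)$. Every $e'\in F_j$ then has $f_I(z_{e'})\ge1/(2R^2)$, and so avoids $I$ by (1). The sets $F_j$ therefore form a cover. □

### A.2 Covers of Random Graphs

In this subsection $n$ is large, $\Delta$ is as in Theorem 3.2, and

$$\Lambda=4\log n,\qquad L=4\Lambda.$$

For vertex sets $X,Y$, write $e(X,Y)=\sum_{x\in X}|\Gamma(x)\cap Y|$. The notation $\Gamma$ always refers to the original graph $G$.

**Lemma A.1.** *With probability $1-o(1)$, the graph $G(n,\Delta/n)$ has the following properties.*

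- *(G1) Every degree lies between $\Delta/2$ and $2\Delta$.*
- *(G2) Any two distinct vertices have at most $\Lambda$ common neighbors.*
- *(G3) $e(X,Y)\le\Lambda(|X|+|Y|)$ whenever $|X|\le n/\Delta$.*

*Proof.* Property (G1) follows from Chernoff's inequality. For the others, recall that a binomial variable of mean $\mu$ is at least $t$ with probability at most $2^{-t}$ when $t\ge6\mu$.

The number of common neighbors of two vertices has mean at most $\Delta^2/n\le1$. So (G2) fails with probability at most $4n^22^{-\Lambda}=o(1)$.

For (G3), fix nonempty $X,Y$ with $|X|\le n/\Delta$. The number of edges with one end in $X$ and the other in $Y$ is binomial with mean at most $|Y|$, and it is at least $e(X,Y)/2$. This pair thus violates (G3) with probability at most $n^{-2(|X|+|Y|)}$. The sum over all pairs is at most $(\sum_{k\ge1}(2/n)^k)^2=o(1)$. □

Fix a graph with these properties and any family of $r$ edge sets, where

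$$r<\frac{m}{6L^3\Lambda^4}.\tag{2}$$

We show that the family is not a cover.

**Splitting the family.** Write $V(F)$ for the set of endpoints of an edge set $F$. Call $F$ *anchored at $w$* if each of its edges has an endpoint in $\Gamma(w)$ and none contains $w$. A *piece* is an edge set labeled with one of the four kinds below. Each piece has one or two *targets*, and some targets have an *apex*.

| Kind | Condition | Targets | Apex |
|---|---|---|---|
| free | none | $V(F)$ | none |
| single | anchored at $w$ | $V(F)\setminus\Gamma(w)$ | none |
| double | anchored at $w$ and $w'$, on opposite sides | $V(F)\cap\Gamma(w)$ and $V(F)\cap\Gamma(w')$ | $w$ and $w'$ respectively |
| star | every edge contains $w$ | $V(F)\setminus\{w\}$ | $w$ |

Deleting edges from a piece preserves its condition and can only shrink its targets. Say that a vertex $x$ *dominates* a set $W$ if $|\Gamma(x)\cap W|>|W|/L$.

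Start with the $r$ given sets as free pieces, and with an empty auxiliary graph $H$ on $U\cup V$. Apply the following rules, in any order, until none applies.

1. If $w$ dominates the target of a free piece, remove from that piece all edges with an endpoint in $\Gamma(w)$. Those containing $w$ become a star piece. The others become a single piece anchored at $w$.
2. If $w'$ dominates the target of a single piece anchored at $w$, remove from that piece all edges with an endpoint in $\Gamma(w')$. Those containing $w'$ become a star piece. The others become a double piece anchored at $w,w'$. Add the edge $ww'$ to $H$.
3. If a vertex not yet discarded has more than $n/\Delta$ neighbors in $H$, *discard* it, and delete its edges from every piece.

In rule 2 the target lies on the side of $w$, so $w'$ is indeed on the opposite side.

Each use of rule 1 or 2 shrinks the target concerned to at most a fraction $1-1/L$ of its size. A piece is therefore split at most $1+L\ln(2n)\le L\Lambda$ times, and the procedure terminates. The number of pieces and the number of edges of $H$ are both at most

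$$r(1+2L\Lambda+2L^2\Lambda^2)\le M:=3rL^2\Lambda^2.$$

At the end, no vertex dominates the target of a free or single piece, and no target contains a discarded vertex.

Let $s(F)$ be the size of the target of $F$, taking the smaller target for a double piece. Call $F$ *small* if $s(F)\le n/\Delta$, and *large* otherwise. Star and double pieces are small, since $2\Delta\le n/\Delta$.

For an edge $e$, let $H_e\subseteq H$ consist of the pairs of undiscarded vertices that anchor a double piece containing $e$.

**Lemma A.2.** *There is an edge $e$ with no discarded endpoint such that every degree in $H_e$ is less than $2\Lambda$ and*

$$\theta(e):=\sum_{F\ni e,\ F\text{ small}}\frac1{s(F)}\le\frac1{L\Lambda}.\tag{3}$$

*Proof.* We count the edges that fail each requirement.

At most $2M\Delta/n$ vertices are discarded. They lie on at most $4M\Delta^2/n\le4M$ edges.

Every small piece satisfies $|F|\le\Lambda s(F)$. For a star this is immediate. For a free piece it follows from $2|F|\le e(V(F),V(F))$ and (G3). In a piece anchored at $w$, each vertex of $V(F)\setminus\Gamma(w)$ differs from $w$, and so lies on at most $\Lambda$ edges of $F$ by (G2). This handles single pieces and both targets of double pieces. Consequently $\sum_e\theta(e)\le\Lambda M$, and at most $L\Lambda^2M$ edges violate (3).

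Now suppose that $w$ has degree at least $2\Lambda$ in $H_e$. Let $X_w$ be its neighborhood in $H$, and let $Y_w$ be the set of vertices with at least $2\Lambda$ $G$-neighbors in $X_w$. Since $w$ is not discarded, $|X_w|\le n/\Delta$, and (G3) gives

$$2\Lambda|Y_w|\le\Lambda(|X_w|+|Y_w|).$$

Thus $|Y_w|\le|X_w|$. Write $e=xy$ with $y\in\Gamma(w)$. Then $x\ne w$, and $x$ is adjacent in $G$ to every $H_e$-neighbor of $w$, so $x\in Y_w$. Given $w$ and $x$, there are at most $\Lambda$ choices of $y$ by (G2). The number of edges failing the degree requirement is therefore at most $\Lambda\sum_w|X_w|\le2\Lambda M$.

Altogether at most $(4+L\Lambda^2+2\Lambda)M\le6rL^3\Lambda^4$ edges fail, which is less than $m$ by (2). □

**Lemma A.3.** *For the edge $e$ of Lemma A.2, there is a stable set $I$ that contains neither endpoint of $e$ and meets $V(F)$ for every piece $F\ni e$.*

*Proof.* At most $r$ pieces contain $e$, one from each original set. List the small ones as $F_1,\dots,F_K$, with $s_k=s(F_k)$ nondecreasing. By (3),

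$$s_k\ge kL\Lambda.\tag{4}$$

For each double piece among them, trim the larger target so that both have size $s_k$. Let $\mathcal W$ be the list of all targets of pieces containing $e$, together with the set $U\cup V$, which has no apex. It has at most $2r+1\le n^2$ entries.

For $W\in\mathcal W$, define $b_W(x)=|\Gamma(x)\cap W|/|W|$, except that $b_W(x)=0$ when $x$ is the apex of $W$. Then

$$0\le b_W(x)\le1/L.\tag{5}$$

For a target with an apex, this follows from (G2) and (4). For other targets it holds because no vertex dominates them, and for $U\cup V$ it follows from (G1).

*The procedure.* Start with $I=\emptyset$. A vertex is *available* if it is not an endpoint of $e$ and has no $G$-neighbor in $I$. During the first phase we also require that it have no $H_e$-neighbor in $I$. A vertex may be chosen more than once.

- *First phase.* For $k=1,\dots,K$, take a target $W_k$ of $F_k$ whose apex, if any, is not in $I$. Add a uniformly random available vertex of $W_k$ to $I$.
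- *Second phase.* For $J=\lfloor n/(32\Delta)\rfloor$ further steps, add a uniformly random available vertex of $U\cup V$ to $I$.

The target $W_k$ always exists. The apex of a star containing $e$ is an endpoint of $e$. The two anchors of a double piece cannot both be chosen in the first phase: either one is discarded and lies in no target, or they are adjacent in $H_e$.

Call a target of $F_k$ *pending* during steps $1,\dots,k-1$. The targets of large pieces and the set $U\cup V$ are pending throughout. Let $B_W$ be the running sum of $b_W(x)$ over the choices made while $W$ is pending. We abort as soon as some $B_W$ reaches $1/4$.

*Enough vertices are available.* Suppose that we reach step $k$ of the first phase without aborting. By (4) and the degree bound on $H_e$, the number of unavailable vertices of $W_k$ is at most

$$\frac{s_k}4+2+2\Lambda k\le\frac{s_k}4+2+\frac{2s_k}L\le\frac{s_k}2.$$

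Similarly, in the second phase each pending set $W$ has at most $|W|/4+2\le|W|/2$ unavailable vertices.

*Aborting is unlikely.* If $W$ is pending at step $k$ of the first phase, then $|W|\ge s_k$. By (G3), the conditional expected increase of $B_W$ at this step is at most

$$\frac2{s_k}\cdot\frac{e(W_k,W)}{|W|}\le\frac{4\Lambda}{s_k}.$$

These bounds sum to at most $4/L$ by (3).

In the second phase each vertex is chosen with conditional probability at most $1/n$, and $\sum_xb_W(x)\le2\Delta$. The conditional expected increase is thus at most $2\Delta/n$ per step, and these bounds sum to at most $1/16$.

By (5) and the inequality $\exp(t)\le1+2t$ on $[0,1]$, successive conditioning shows that the final value of $B_W$ satisfies

$$\mathbb E\exp(LB_W)\le\exp\big(2L(4/L+1/16)\big)=\exp(8+L/8).$$

By Markov's inequality and a union bound, we abort with probability at most $n^2\exp(8-L/8)$. This is $o(1)$, since $L/8=2\log_2n$.

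*Large pieces are met.* Until we abort, each second-phase step chooses a vertex of a given large target $W$ with conditional probability at least $|W|/(4n)\ge1/(4\Delta)$. The probability of finishing without meeting $W$ is therefore at most

$$\exp(-J/(4\Delta))=\exp(-\Omega(n/\Delta^2))\le\exp(-\Omega(\log^2n)).$$

By another union bound, with probability $1-o(1)$ the procedure finishes and meets every large target. The first phase meets every small piece. By construction, $I$ is stable and contains neither endpoint of $e$. □

*Proof of Theorem 3.2.* By (G1), $m=\Theta(n\Delta)$. Given a family satisfying (2), take $e$ and $I$ from Lemmas A.2 and A.3. Since $e$ has no discarded endpoint, each original set containing $e$ includes a piece containing $e$, and so does not avoid $I$. But $e$ avoids $I$, so the family is not a cover. Every cover therefore has at least $m/(6L^3\Lambda^4)=m/(384\Lambda^7)$ members. □

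### A.3 Consequences

*Proof of Corollary 3.3.* The first claim is the rectangle covering bound. For the second, let $r$ be the size of the formulation and $R=r+2n+1$. If $R\ge n^{3/2}/2$, we are done. Otherwise Lemma 3.1 applies with $a\equiv1$ and $\kappa=1$, and gives $R=\Omega(m/\log^7n)$. The term $2n+1$ is negligible because $\Delta\ge\log^8n$. The upper bounds were noted in Section 2.3. □

*Proof of Theorem 3.4.* Put $n=\lfloor N/4\rfloor$ and take $G$ from Theorem 3.2 with $\Delta=\sqrt n/\log n$. Identify $V$ with $\{1,\dots,n\}$. Give each vertex $x$ a vector $\chi_x\in\{0,1\}^n$: for $u\in U$ it is the indicator of $\Gamma(u)$, and for $v\in V$ it is the indicator of $\{v\}$.

The MDP has the following states.

- For $1\le j\le n$ and $b\in\{0,1\}$, the state $y_{j,b}$ is absorbing and has reward $(2j-2+b)/(2n)$.
- Each $x\in U\cup V$ has reward 0 and moves to $y_{j,\chi_x(j)}$, with $j$ uniformly distributed.
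- At most three further absorbing states of reward 0 bring the total to $N$.

Between absorbing states, $d^c_{fix}$ is the absolute difference of rewards divided by $1-c$. On the real line the monotone coupling is optimal, and for two states of $U\cup V$ this coupling uses the same index $j$ for both. Hence, for $u\in U$ and $v\in V$,

$$d^c_{fix}(u,v)=\frac{c\,\|\chi_u-\chi_v\|_1}{2(1-c)n^2}=\frac{c\,\big(|\Gamma(u)|-1+2\cdot\mathbf 1[uv\notin E]\big)}{2(1-c)n^2}.$$

This has the form required by Lemma 3.1, with $\kappa=c/((1-c)n^2)$. If $R=r+2n+1\ge n^{3/2}$, we are done. Otherwise $cN^{-5}<\kappa/(4R^2)$, and the lemma and Theorem 3.2 give $r=\Omega(n^{3/2}/\log^8n)$. □

### A.4 Upper Bounds

We use the following standard fact about perfect hashing. On a set of $N$ elements there are $O(i\log N)$ partitions, each into at most $i^2$ blocks, such that every subset of size at most $i$ has its elements in distinct blocks of one of them. Indeed, a random partition fails for a given $i$-subset with probability less than $1/2$, and there are at most $N^i$ such subsets.

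*Proof of Theorem 4.1.* Take variables $\lambda_{uv}$ of unrestricted sign, with marginals $P$ and $Q$, and minimize $\sum\lambda_{uv}h(u,v)$. Write $\|h\|=\max h$. For each block $T$ of each partition of $S$, impose

$$\sum_{u\in T}\lambda_{uv}\ge0\qquad(v\in S),\tag{6}$$

$$\sum_{u\in T\setminus\{a\}}\sum_v\lambda_{uv}\big(h(u,v)-h(a,v)+\|h\|\big)\ge0\qquad(a\in T).\tag{7}$$

There are $O(i^3N\log N)$ inequalities. Every coupling satisfies them, so the value is at most $T_K(h)(P,Q)$.

Suppose that $P$ has at most $i$ support points, and let $\lambda$ be feasible. Choose a partition separating these points, and in each block $T$ choose $a_T$ with $P(T\setminus\{a_T\})=0$. Set $\lambda'_{a_Tv}=\sum_{u\in T}\lambda_{uv}$, with all other entries zero. By (6), $\lambda'$ is a coupling of $P$ and $Q$.

In (7) with $a=a_T$, the terms involving $\|h\|$ sum to zero. Adding these inequalities over the blocks shows that $\lambda$ costs at least as much as $\lambda'$, and hence at least $T_K(h)(P,Q)$. □

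*Proof of Proposition 4.2.* Let $i=\lceil3\log n\rceil$. Since $n^{2i}2^{-i^2}=o(1)$, with probability $1-o(1)$ every stable set has fewer than $i$ vertices on one of the two sides. With probability $1-o(1)$ there is also no isolated vertex.

Take perfect hashing partitions of both sides. Let $I$ be stable, say with $|I\cap U|<i$, and choose a partition of $U$ separating $I\cap U$. For a block $T$ and an edge $uv$, put

$$\sigma_T(u,v)=\mathbf 1[u\in T]\,(1-|I\cap\{u,v\}|).$$

The slack column of $I$ on the edges is $\sum_T\sigma_T$. If $T\cap I=\emptyset$, then $\sigma_T=\sum_{b\in V\setminus I}\mathbf 1[u\in T,\ v=b]$. If $T\cap I=\{a\}$, then

$$\sigma_T=\mathbf 1[u\in T\setminus\{a\},\ v\in\Gamma(a)]+\sum_{b\in V\setminus(I\cup\Gamma(a))}\mathbf 1[u\in T,\ v=b].$$

All these terms, and their counterparts with the sides exchanged, come from a fixed list of $O(n\log^4n)$ nonnegative functions of the edge. The constraints $x\ge0$ need $2n$ more rank-one terms. Yannakakis' theorem gives the first claim.

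By Kantorovich duality, $T_K(h_G)(P,Q)$ is the maximum of $\langle f,P-Q\rangle$ over $f\in[-1,1]^{U\cup V}$ with $|f_u-f_v|\le1$ on edges. For $f$ in this cube, the inequalities $f_u-f_v\le1$ hold exactly when some $x\in\mathrm{STAB}(G)$ has $x_u\ge f_u$ on $U$ and $x_v\ge-f_v$ on $V$. For the forward direction, take positive parts. The same applies to $-f$. The feasible set is thus a projection of a system of $O(n\log^4n)$ inequalities, and its dual LP is the required formulation. □

*Proof of Proposition 4.3.* Let $t=\lceil n^{1/3}\rceil$. We use two auxiliary families.

The first is a superimposed code (Kautz & Singleton, 1964). It consists of $O(t^2\log n)$ vertex sets such that, for every vertex $y$ and every set $D\not\ni y$ of at most $t$ vertices, some member contains $y$ and misses $D$. Random sets of density $1/(t+1)$ have this property, since each works for a given $(y,D)$ with probability $\Omega(1/t)$.

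The second is a list of $O(n^2\log n/t)$ pairs in $V\times U$ that meets every product of two $t$-element sets. Random pairs suffice, by a union bound over at most $n^{2t}$ products.

For every vertex $x$ and code set $C$, take the set of edges from $x$ to $C$. For every listed pair $(w,w')$, take the set of edges between $\Gamma(w)$ and $\Gamma(w')$. This gives $O(n^{5/3}\log n)$ sets.

Let $uv$ avoid a stable set $I$. If one endpoint has at most $t$ neighbors in $I$, a set of the first kind contains $uv$ and avoids $I$. Otherwise some listed pair has $w\in I\cap\Gamma(u)$ and $w'\in I\cap\Gamma(v)$. The corresponding set contains $uv$, and it avoids $I$ because $I$ is stable. □
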